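\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=black,citecolor=black]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}[section]
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{eg}{Example}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathcal{R}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\supp}{\mathrm{supp}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{\,\mathrm{d}}

\title{The Geometric Cost of Information:\\ Sequential Foundations at a Single Prior}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

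\begin{abstract}
We ask which costs of information, specified at one full-support prior $p$ on a finite state space, can result from optimal sequential learning when the prices of experiments do not depend on beliefs. We consider costs $\E[D(q)]$, where $q$ is the posterior and $D$ is strictly convex and differentiable at $p$. With three or more states, $D$ must be (up to an affine term) a function of $\KL(p\|q)$: the divergence behind mutual information, with its arguments reversed. Mutual information itself arises at no such prior. We identify a cost that arises on every finite state space, the \emph{geometric cost} $1-\sum_s\prod_\theta\sigma_\theta(s)^{p_\theta}$ of an experiment $\sigma$. Up to scale, it is the only cost in this class that extends, within the class and with such a foundation, to arbitrarily fine state spaces. It is also the only one for which buying the target experiment outright can always be optimal.
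\end{abstract}

\section{Introduction}

Models of flexible information acquisition usually start from a prior $p$ and a convex function $D$, and charge $\E[D(q)]$ for an experiment with random posterior $q$. The leading case is Mutual Information, where $D(q)=\KL(q\|p)$ \citep{sims,mm}. When information comes from surveys, trials or tests, we would like to read such a cost as the summary of a technology. Each experiment has a price that does not depend on anyone's beliefs, and the decision-maker (DM) combines experiments sequentially to obtain what she needs at the least expected expense.

\citet{bz}, henceforth BZ, call the resulting costs \emph{Sequentially Prior Invariant} (SPI). They show that a smooth, strongly convex, uniformly posterior separable cost is SPI only if there are two states and it is the Wald cost of \citet{ms}. They infer a ``modeler's trilemma'': a cost cannot be realistic, tractable and scalable to many states all at once. They also pose the problem of describing the SPI costs. Their only other example is kinked at the prior.

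The trilemma concerns all priors simultaneously, whereas most applications fix one. At a fixed prior, neither half of SPI restricts $D$. Without sequential learning, any $D$ defines a belief-independent price list, by pricing each experiment at the reference prior $p$ \citep{gk}. Without belief-independent prices, any convex $D$ defines a cost that sequential learning cannot reduce (BZ). We show that the two requirements together come close to determining $D$.

Throughout, the state space is finite, $p$ has full support, and $D$ is \emph{tractable}: it is strictly convex, differentiable at $p$, and normalized to have minimum $D(p)=0$. We make no assumption on the price list, or on the cost it generates at other priors.

\paragraph{The Reverse Divergence.} With three or more states, a tractable cost can be generated at $p$ only if
\[
D(q)=f\big(\KL(p\|q)\big)
\]
for a function $f$ of one variable (Theorem~\ref{thm:form}). The arguments of the divergence are in the opposite order to those in Mutual Information. No price list generates Mutual Information at even one full-support prior, and this remains true with two states. With three or more states, the same holds for all strictly convex Log-Likelihood Ratio and Total Information costs (Corollary~\ref{cor:standard}).

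\paragraph{The Geometric Cost.} There is nevertheless a solution on every finite state space. It is $f(t)=1-e^{-t}$, which charges an experiment with likelihoods $\sigma_\theta(s)$ the amount
\[
\Gamma_p(\sigma)=1-\sum_{s}\prod_{\theta}\sigma_\theta(s)^{p_\theta}.
\]
We call it the \emph{geometric cost}. If this formula is posted as a price list, a DM with prior $p$ cannot save anything by learning sequentially.

On a fixed state space there are other solutions (Proposition~\ref{prop:others}). However, with $n\ge3$ states, every tractable solution lies within a factor $1+3(\KL(p\|q)+\log n)/n$ of a multiple of the geometric one (Theorem~\ref{thm:bound}). This yields our main characterization (Theorem~\ref{thm:geo}). Up to scale, the geometric cost is the only tractable cost that can stay tractable and SPI at the prior as the state space is refined without bound. It is also the only tractable cost that is generated without any use of sequential learning. At a given prior, then, the three desiderata of the trilemma are compatible, and they select one functional form.

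\paragraph{Roadmap.} Section~\ref{sec:model} sets up the model. Section~\ref{sec:form} derives the reverse divergence, and Section~\ref{sec:geo} characterizes the geometric cost. Section~\ref{sec:choice} describes the implied choice behavior. Section~\ref{sec:disc} discusses the assumptions and what remains open. Proofs are in Appendix~\ref{app}.

\subsection{Related Literature}

We use BZ's framework, and their Theorem~6 is the closest result. \citet{dmr} prove a related impossibility for uniformly posterior separable costs with full domain. Both results assume that the same potential describes the cost at every prior. BZ's proof compares the cost of small signals across priors, a comparison that is unavailable when the cost is specified at one prior. We work instead with the expected expenditure in each state. Our Lemma~\ref{lem:potential} starts from the argument for BZ's Lemma~A.3, and the price list in Proposition~\ref{prop:others} is a version of their prior invariant upper envelope.

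\citet{ms} and \citet{hw} derive uniformly posterior separable costs from sequential sampling. Apart from the two-state Wald cost, these derivations use flow costs that depend on beliefs or cover a restricted set of targets. \citet{ll} compute the limiting cost per copy of producing many copies of a target from one source with a fixed price. With three or more states their costs involve maxima of KL divergences and need not be posterior separable. We allow any price list, produce a single target, and ask when the answer is posterior separable.

The quantity $1-\Gamma_p$ is a value of the classical Hellinger transform \citep{torgersen}. Such transforms underlie the R\'enyi-divergence costs of \citet{mpst} and \citet{bi}. Moreover, $-\log(1-\Gamma_p)$ is the umlaut information of \citet{umlaut}, which belongs to the Csisz\'ar family studied by \citet{bdp}; see also \citet{ui}. The formula is therefore familiar. What is new is that sequential optimization singles it out, with exponents equal to the prior. Theorem~\ref{thm:geo} may be compared with \citet{cdl}, where invariance to the description of the state space selects Mutual Information among uniformly posterior separable costs.

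\section{Model}\label{sec:model}

\subsection{Primitives}

The state space $\Theta$ is finite, with $n=|\Theta|\ge2$. Write $\Delta$ for the set of beliefs and $\Delta^\circ$ for those with full support. An \emph{experiment} $\sigma$ is a family of distributions $(\sigma_\theta)_{\theta\in\Theta}$ on a Polish signal space. At a prior $r$ it induces a \emph{random posterior} $h_B(\sigma,r)\in\Ex:=\Delta(\Delta)$. The mean of $\pi\in\Ex$ is $p_\pi$, and $\pi$ is \emph{trivial} if it is a point mass. We write $\pi'\ge_{\rm mps}\pi$ if $\pi'$ is a mean-preserving spread of $\pi$. A \emph{cost function} is a map $C:\Ex\to[0,\infty]$ that vanishes on trivial random posteriors.

Fix a prior $p\in\Delta^\circ$. Let $\Ex_p$ be the set of random posteriors with mean $p$ and finite support in $\Delta^\circ$. For $q\in\Delta^\circ$ and $x\in\R^\Theta_+$, define
\[
T(q):=\KL(p\|q)=\sum_\theta p_\theta\log\frac{p_\theta}{q_\theta},
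\qquad
g(x):=\prod_\theta\Big(\frac{x_\theta}{p_\theta}\Big)^{p_\theta}.
\]
The function $g$ is concave and homogeneous of degree one, and $g=e^{-T}\le1$ on $\Delta^\circ$.

\subsection{Sequential Learning at a Single Prior}

We recall BZ's construction. A \emph{two-step strategy} is a distribution $\Pi$ over second-round random posteriors $\pi_2$ whose support has finitely many nontrivial elements. Its first-round random posterior $\pi_1$ is the law of $p_{\pi_2}$. Set
\[
\Psi(C)(\pi):=\inf\big\{C(\pi_1)+\E_\Pi[C(\pi_2)]\ :\ \E_\Pi[\pi_2]\ge_{\rm mps}\pi\big\}.
\]
The \emph{indirect cost} of $C$ is $\Phi(C):=\lim_{m\to\infty}\Psi^m(C)$.

A cost function is \emph{Monotone} if it increases with $\ge_{\rm mps}$. It is \emph{Subadditive} if $C(\E_\Pi[\pi_2])\le C(\pi_1)+\E_\Pi[C(\pi_2)]$ for every two-step strategy. We use three results from BZ.
\begin{enumerate}[label=(F\arabic*),noitemsep]
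\item $\Phi(C)$ is the largest Monotone and Subadditive cost function below $C$ (their Theorem~1 and Corollary~1).
\item If $C$ is Subadditive and $C(\pi)<\infty$, then $C(\alpha\pi+(1-\alpha)\delta_{p_\pi})=\alpha C(\pi)$ for $\alpha\in[0,1]$ (their Lemma~A.2).
\item For convex $J:\Delta\to\R$, the uniformly posterior separable cost $C^J_{\rm ups}(\pi):=\E_\pi[J]-J(p_\pi)$ is Monotone and Subadditive (their Lemma~D.1 and Theorem~1).
\end{enumerate}

\begin{definition}[Tractable]
A function $D:\Delta^\circ\to\R_+$ is a \emph{tractable divergence at $p$} if it is strictly convex, vanishes at $p$, and is differentiable at $p$.
\end{definition}

Strict convexity says that more information is strictly more costly. Differentiability at $p$ says that the first small movement of beliefs has zero marginal cost. The remaining conditions are normalizations, obtained by subtracting the tangent plane at $p$.

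A \emph{price list} $c$ assigns a price $c(\sigma)\in[0,\infty]$ to each experiment, with price zero for uninformative ones. It induces the direct cost $C_c(\pi):=\inf\{c(\sigma):h_B(\sigma,p_\pi)=\pi\}$.

\begin{definition}[SPI at a Prior]
A price list $c$ \emph{generates $D$ at $p$} if
\[
\Phi(C_c)(\pi)=\E_\pi[D]\qquad\text{for all }\pi\in\Ex_p.
\]
If some price list does so, $D$ is \emph{SPI at $p$}.
\end{definition}

\begin{remark}
Price lists correspond to the Fully Prior Invariant costs in BZ's Section~6.1. They also cover the direct costs relevant to BZ's Theorem~6, which are invariant across full-support priors and make boundary posteriors unreachable. Given such a $C$, set $c(\sigma):=C(h_B(\sigma,p))$. By induction, $\Psi^m(C_c)$ and $\Psi^m(C)$ agree at all full-support priors.
\end{remark}

\subsection{Illustrative Example}

\begin{eg}[The Geometric Cost]\label{eg:geo}
For an experiment $\sigma$, let $\nu:=\sum_\theta\sigma_\theta$ and $\ell_\theta:=\mathrm d\sigma_\theta/\mathrm d\nu$. Define
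\[
\Gamma_p(\sigma):=1-\int\prod_\theta\ell_\theta(s)^{p_\theta}\dd\nu(s),
\qquad
G(q):=1-g(q).
\]
Then $G$ is a tractable divergence at $p$. Because a geometric mean of products is the product of the geometric means, Bayes' rule gives
\begin{equation}\label{eq:mult}
C^G_{\rm ups}(h_B(\sigma,r))=g(r)\,\Gamma_p(\sigma)\qquad\text{for every prior }r\in\Delta.
\end{equation}
Now post the price list $c=\Gamma_p$. Its exponents are parameters of the technology and do not move as the DM learns. Since $g\le1$, \eqref{eq:mult} gives $C^G_{\rm ups}\le C_c$. By (F1) and (F3),
\begin{equation}\label{eq:sandwich}
g(r)\,\Gamma_p(\sigma)\ \le\ \Phi(C_c)(h_B(\sigma,r))\ \le\ \Gamma_p(\sigma).
\end{equation}
At $r=p$ the bounds coincide. Thus $G$ is SPI at $p$, and buying the target outright is optimal. At a nearby prior $r$, sequential learning saves at most the fraction $1-g(r)=O(\|r-p\|^2)$.
\end{eg}

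\section{The Reverse Divergence}\label{sec:form}

\subsection{The Form of SPI Costs}

Our first result shows that the level sets of $G$ are the only possible ones.

\begin{thm}\label{thm:form}
Let $D$ be a tractable divergence that is SPI at $p$. If $n\ge3$, there is $f\in\mathbf C^1[0,\infty)$ with $f(0)=0$ and $k:=f'(0)>0$ such that
\begin{equation}\label{eq:form}
D(q)=f\big(\KL(p\|q)\big)\quad\text{for all }q\in\Delta^\circ,
\qquad\text{and}\qquad
k-f\le f'\le k.
\end{equation}
If $n=2$, the same holds on each side of $p$, with possibly different functions $f$ but a common $k$. In both cases $kG\le D\le kT$.
\end{thm}
\begin{proof}
See Appendix~\ref{app:form}.
\end{proof}

We call $f$ the \emph{profile} of $D$, and $k=\lim_{q\to p}D(q)/T(q)$ its \emph{scale}.

The proof follows the DM's expenditure state by state. Consider an optimal plan for a target, and let $e_\theta$ be $p_\theta$ times the expected payment in state $\theta$. Call the vector $e$ the \emph{bill}. There are two ways to compute it.

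First, the same plan could be run at any other prior, where it would cost at least the expected increase in $D$. This bound is tight at $p$. An envelope argument then expresses $e$ in terms of the gradient of $D$.

Second, $e$ is a weighted sum of the beliefs at which the DM makes her payments. She cannot spend more in one state than in another unless she has learned something that tells them apart. By strict convexity, an optimal plan learns nothing beyond the target, so her beliefs stay in the convex hull of the target's support.

Take a target that occasionally moves the belief to $q$ and otherwise leaves it almost unchanged. Its bill must be a nonnegative combination of $p$ and $q$. Comparing the two computations, and using an integrability condition at $p$, makes the gradient of $D$ parallel to that of $\KL(p\|\cdot)$. The two inequalities in \eqref{eq:form} say that the two weights are nonnegative.

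\subsection{Implications for Standard Costs}

At a fixed prior, the Log-Likelihood Ratio costs of \citet{pst} and the Total Information costs of BZ both take the form $\sum_{i\ne j}\beta_{ij}\KL(\sigma_i\|\sigma_j)$ with $\beta_{ij}\ge0$.

\begin{cor}\label{cor:standard}
Fix any $p\in\Delta^\circ$.
\begin{enumerate}[label=(\roman*),noitemsep]
\item For $n\ge2$, no positive multiple of Mutual Information is SPI at $p$.
\item For $n\ge3$, no Log-Likelihood Ratio or Total Information cost with a strictly convex divergence is SPI at $p$.
\end{enumerate}
\end{cor}
\begin{proof}
See Appendix~\ref{app:cors}.
\end{proof}

The obstacle to founding Mutual Information on prices is thus not just the way it varies with the prior. Its shape at any one prior is already incompatible with cost minimization, even if the price list is designed for that prior.

The same tools show that one prior is the most that can be asked for.

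\begin{prop}\label{prop:one}
Let $n\ge3$. Suppose $D$ and $\tilde D$ are tractable and SPI at distinct priors $p,\tilde p\in\Delta^\circ$, respectively. Then no price list generates both, and $D-\tilde D$ is not affine.
\end{prop}
\begin{proof}
See Appendix~\ref{app:cors}.
\end{proof}

In particular, when $n\ge3$, a uniformly posterior separable cost with a strictly convex, differentiable potential is SPI at no more than one full-support prior. This holds even if the price list may vary with the prior, and it implies the many-state impossibility in BZ's Theorem~6.

\section{The Geometric Cost}\label{sec:geo}

\subsection{Bounding the Profile}

By Theorem~\ref{thm:form}, the geometric cost is the lowest tractable SPI cost with a given scale. When some state is unlikely, no such cost is much higher.

\begin{thm}\label{thm:bound}
Let $n\ge3$ and $\varepsilon:=\min_\theta p_\theta$. If $D$ is tractable and SPI at $p$, with scale $k$, then for every $q\in\Delta^\circ$,
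\[
kG(q)\ \le\ D(q)\ \le\ kG(q)\Big[1+3\varepsilon\Big(\KL(p\|q)+\log\frac1\varepsilon\Big)\Big].
\]
The bracket is at most $1+3(\KL(p\|q)+\log n)/n$.
\end{thm}
\begin{proof}
See Appendix~\ref{app:bound}.
\end{proof}

For intuition, note that the profile can be read off any one direction in the simplex. Choose the direction that tests for the least likely state. A weak test of this kind barely moves the prior, so it must be cheap. It is equally cheap at every other belief, so the DM can repeat it until she is nearly certain. This caps the profile, and the cap approaches $k(1-e^{-t})$ as $\varepsilon\to0$.

\subsection{Two Characterizations}

A modeler's states are usually events in a finer description of the world. A \emph{refinement} of $(\Theta,p)$ is a finite set $\Omega$, partitioned into nonempty cells indexed by $\Theta$, together with a full-support prior $\hat p$ that gives cell $\theta$ probability $p_\theta$. A belief $q\in\Delta^\circ$ lifts to the belief $\hat q_\omega:=\hat p_\omega q_\theta/p_\theta$, for $\omega$ in cell $\theta$. A divergence $\hat D$ on the refinement \emph{extends} $D$ if $\hat D(\hat q)=D(q)$ for all $q$. That is, experiments about $\theta$ alone keep their costs.

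\begin{definition}
A tractable divergence $D$ at $p$ is:
\begin{enumerate}[label=(\alph*),noitemsep]
\item \emph{scalable} if there are refinements $(\Omega,\hat p)$, with $|\Omega|$ arbitrarily large, on which $D$ has an extension that is tractable and SPI at $\hat p$;
\item \emph{self-generating} if some price list $c$ satisfies $C_c(\pi)=\Phi(C_c)(\pi)=\E_\pi[D]$ for all $\pi\in\Ex_p$.
\end{enumerate}
\end{definition}

Scalability lets the modeler choose the refinements, the extensions, and a separate price list for each. Self-generation says that the reduced-form cost can also serve as the price list.

\begin{thm}\label{thm:geo}
For any finite $\Theta$ with $n\ge2$, any $p\in\Delta^\circ$, and any tractable divergence $D$ at $p$,
\[
D\text{ is scalable}\iff D\text{ is self-generating}\iff D=kG\text{ for some }k>0.
\]
\end{thm}
\begin{proof}
See Appendix~\ref{app:geo}.
\end{proof}

Theorem~\ref{thm:geo} resolves the modeler's trilemma at a given prior, and shows that the resolution is unique. It also applies to two-state models. The Wald cost is tractable and SPI at every full-support prior, but it loses this foundation once its two states are split finely enough, if the cost on the finer space is to remain tractable.

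The second equivalence concerns the practice of making a cost belief-independent by evaluating it at a reference prior \citep{gk,dmr}. Suppose the DM's prior is exactly the reference prior. Among tractable costs, only multiples of the geometric cost leave her with no gain from learning in stages.

\subsection{Other Profiles on a Fixed State Space}

Without scalability or self-generation, uniqueness fails. The next result supplies an infinite-dimensional family of perturbations of the geometric cost.

\begin{prop}\label{prop:others}
Let $n\ge2$ and $p\in\Delta^\circ$. Let $\phi\in\mathbf C^4[0,\infty)$ be bounded, with bounded derivatives up to order four, $\phi(0)=\phi'(0)=0$, and $\phi'>0$ on $(0,\infty)$. For all sufficiently small $\delta>0$, the profile
\[
f(t)=1-e^{-t}+\delta e^{-t}\phi(t)
\]
defines a tractable divergence $f\circ T$ that is SPI at $p$.
\end{prop}
\begin{proof}
See Appendix~\ref{app:others}.
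\end{proof}

For these profiles, the inequality $f'\ge k-f$ in Theorem~\ref{thm:form} reads $\phi'\ge0$. So, along these perturbations, the strict version of that necessary condition is sufficient. The proof constructs a ladder of tests on each ray from the prior. Each test either advances the belief one rung or sends it back to $p$.

\section{Application: Choice under the Geometric Cost}\label{sec:choice}

Let $A$ be a finite set of actions with payoffs $u(a,\theta)$. The DM picks a stochastic choice rule $\sigma\in\Delta(A)^\Theta$ to maximize $\sum_{\theta,a}p_\theta\sigma_\theta(a)u(a,\theta)-k\Gamma_p(\sigma)$, where $k>0$. The standard optimality conditions for posterior separable costs \citep{cdl,bdp} take a simple form.

\begin{prop}\label{prop:choice}
A rule $\sigma$ is optimal if and only if there are $v\in\R^\Theta$ and $w\in\R^A_+$ such that, for all $a$ and $\theta$, we have $v_\theta>u(a,\theta)$ and
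\[
\sigma_\theta(a)=\frac{w_a}{v_\theta-u(a,\theta)},
\qquad
\prod_{\theta'}\big(v_{\theta'}-u(a,\theta')\big)^{p_{\theta'}}\ge k,\ \text{ with equality if }w_a>0.
\]
\end{prop}
\begin{proof}
See Appendix~\ref{app:choice}.
\end{proof}

The exponential in the logit rule of \citet{mm} is replaced by a reciprocal. For example, suppose the DM wins a prize $z>0$ for naming the true one of $n$ equally likely states. Then $v_\theta=v$, where $v\in(z,z+k)$ solves $v^{n-1}(v-z)=k^n$. Each wrong answer is $(k/v)^n$ times as likely as the right one. Errors therefore fall as a power of the stakes, rather than exponentially.

\section{Extensions and Discussion}\label{sec:disc}

\paragraph{Beyond Tractability.} Both substantive parts of tractability are needed for Theorem~\ref{thm:form}. Let $n\ge3$.

To see the role of differentiability, add to $G$ the kinked divergence $1-h(q)$ of BZ's Minimal Likelihood Ratio cost, where $h(q):=\min_\theta q_\theta/p_\theta$. A minimum of nonnegative products is at least the product of the minima, and $h\le1$. The argument of Example~\ref{eg:geo} therefore shows that the sum is SPI at $p$. It is strictly convex, but it is not a function of $T$.

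To see the role of strict convexity, take $\Theta'\subsetneq\Theta$ with at least two states. Post the geometric price list $c$ for $\Theta'$, with exponents $p(\cdot\,|\,\Theta')$, ignoring the other likelihoods. The DM can then identify the states outside $\Theta'$ for free. Doing so first gives the cost $p(\Theta')c(\sigma)$, and the argument of Example~\ref{eg:geo} shows that this is optimal. The corresponding divergence is smooth, but is not a function of $T$.

\paragraph{Open Questions.} We have not described the SPI costs that are kinked, have flat pieces, or are not posterior separable. Nor have we determined the exact set of profiles on a fixed finite state space: Theorems~\ref{thm:form} and~\ref{thm:bound} bound it from the outside, and Proposition~\ref{prop:others} from the inside. Finally, Corollary~\ref{cor:standard} concerns exact equality. It would be useful to know how closely a price list can approximate Mutual Information at a given prior.

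\appendix
\section{Appendix}\label{app}

\paragraph{Notation.} Products, quotients and exponentials of vectors are taken coordinatewise. The inner product is $x\cdot y$, the Euclidean norm is $\|x\|$, and $|x|:=\one\cdot x$ for $x\ge0$. We write $\Var_p(z):=p\cdot z^2-(p\cdot z)^2$. For an experiment, $\nu$ and $\ell=(\ell_\theta)_\theta$ are as in Example~\ref{eg:geo}.

Given a tractable $D$, let $H(x):=|x|D(x/|x|)$ on $\R^\Theta_{++}$. Extend $H$ to $\R^\Theta_+$ by $H(x):=\lim_{\alpha\downarrow0}H(x+\alpha p)\in[0,\infty]$. Then $H$ is convex, homogeneous of degree one and lower semicontinuous \citep[Theorem~7.5]{rock}. It is differentiable at $p$, with $H(p)=0$ and $\nabla H(p)=0$.

\subsection{Proof of Theorem~\ref{thm:form}}\label{app:form}

Let $c$ generate the tractable divergence $D$ at $p$, and write $K:=\Phi(C_c)$. We use four lemmas.

The recursion that defines $\Phi$ allows information to be discarded between rounds. The first lemma replaces it with ordinary sequential procedures. A \emph{plan} has finitely many rounds and a finite menu of experiments, including an uninformative one. It starts by drawing a random seed independent of the state. In each round it selects an experiment as a Borel function of the seed and the past signals, and takes a fresh draw from it. At the end it issues a \emph{report} $m\in\Delta$, also a Borel function of the history. The plan \emph{delivers} $\pi$ if, under the prior $p_\pi$, the report has law $\pi$ and the conditional law of $\theta$ given $m$ is $m$.

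\begin{lem}\label{lem:plan}
If $K(\pi)<\infty$ and $\eta>0$, some plan delivers $\pi$ at expected total price at most $K(\pi)+\eta$.
\end{lem}
\begin{proof}
Let $K^\flat(\pi)$ be the infimum of the expected total price over plans that deliver $\pi$. One-round plans give $K^\flat\le C_c$. By (F1), it suffices to show that $K^\flat$ is Monotone and Subadditive.

If $\pi'\ge_{\rm mps}\pi$, there is a coupling of $m'\sim\pi'$ and $m\sim\pi$ with $\E[m'\,|\,m]=m$. Run a plan that delivers $\pi'$, and draw the new report $m$ from its conditional law given $m'$. This delivers $\pi$ at the same price.

Next let $\Pi$ be a two-step strategy. Run a plan that delivers $\pi_1$. Given its report $r$, draw $\pi_2$ from the conditional law of $\Pi$ given $p_{\pi_2}=r$. If $\pi_2$ is trivial, report $r$. Otherwise run a plan that delivers $\pi_2$, ignoring the earlier history, and issue its report. There are finitely many nontrivial $\pi_2$, so this is a plan. Conditional on $\pi_2$, the state has law $p_{\pi_2}$. Hence the plan delivers $\E_\Pi[\pi_2]$, and its expected price can be made arbitrarily close to $K^\flat(\pi_1)+\E_\Pi[K^\flat(\pi_2)]$.
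\end{proof}

Call $J:\R^\Theta_+\to[0,\infty]$ a \emph{potential for $c$} if it is convex, homogeneous of degree one, lower semicontinuous, finite on $\R^\Theta_{++}$, and satisfies
\begin{equation}\label{eq:potential}
\int J(x\ell(s))\dd\nu(s)\le J(x)+|x|\,c(\sigma)
\end{equation}
for all $x\in\R^\Theta_+$ and all $\sigma$ with $c(\sigma)<\infty$.

\begin{lem}\label{lem:potential}
$H$ is a potential for $c$.
\end{lem}
\begin{proof}
Let $\pi$ have mean $r$ and finite support in $\Delta^\circ$. Write $p=\alpha r+(1-\alpha)r'$ with $\alpha\in(0,1)$ and $r'\in\Delta^\circ$. Consider the strategy that first splits $p$ into $r$ and $r'$, and then acquires $\pi$ at $r$. Subadditivity of $K$ gives
\[
\alpha\E_\pi[D]+(1-\alpha)D(r')\le\alpha D(r)+(1-\alpha)D(r')+\alpha K(\pi).
\]
Thus $\E_\pi[D]\le D(r)+K(\pi)$.

Now let $\pi=h_B(\sigma,r)$ for any $\sigma$ and any $r\in\Delta^\circ$. Pool the posteriors within the cells of a finite partition of $\Delta$ with mesh at most $1/j$, and contract them toward $r$ by the factor $1-1/j$. This gives $\pi^j\le_{\rm mps}\pi$ with finite support in $\Delta^\circ$, and $\pi^j\to\pi$ weakly. Since $H$ is lower semicontinuous and $K$ is Monotone,
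\[
\E_\pi[H]\le\liminf_j\E_{\pi^j}[D]\le D(r)+K(\pi)\le D(r)+c(\sigma).
\]
By Bayes' rule and homogeneity, this is \eqref{eq:potential} for $x\in\R^\Theta_{++}$. For $x$ on the boundary, apply it to $x+\alpha p$ and let $\alpha\downarrow0$, using Fatou's lemma.
\end{proof}

The third lemma constructs the bill. It does not assume that an optimal plan exists.

\begin{lem}\label{lem:bill}
For each $\pi\in\Ex_p$, there is a vector $e$ in the convex cone generated by $\supp(\pi)$ such that $|e|=\E_\pi[D]$ and
\begin{equation}\label{eq:bill}
\E_\pi[J(yq)]-J(yp)\le y\cdot e
\end{equation}
for every $y\in\R^\Theta_{++}$ and every potential $J$ for $c$.
\end{lem}
\begin{proof}
For $\eta>0$, take a plan from Lemma~\ref{lem:plan}. Let $q_0=p,q_1,\dots,q_N$ be the martingale of posteriors given the \emph{entire} history. Let $c_j$ be the price paid in round $j$, which is known after round $j-1$. The report $m$ has law $\pi$ and satisfies $\E[q_N\,|\,m]=m$. Define
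\[
e^\eta:=\E\sum_{j=1}^Nc_j\,q_{j-1}\ \in\R^\Theta_+.
\]

\noindent\textbf{Step 1: The inequality.} Applying \eqref{eq:potential} with $x=yq_{j-1}$ shows that
\begin{equation}\label{eq:super}
J(yq_j)-\sum_{i\le j}(y\cdot q_{i-1})\,c_i\quad\text{is a supermartingale.}
\end{equation}
Together with Jensen's inequality, this gives
$\E_\pi[J(yq)]\le\E[J(yq_N)]\le J(yp)+y\cdot e^\eta$.
Taking $J=H$ and $y=\one$, and noting that $|e^\eta|$ is the expected total price, we get
\begin{equation}\label{eq:tight}
\E_\pi[D]\le\E[H(q_N)]\le|e^\eta|\le\E_\pi[D]+\eta.
\end{equation}
Let $e$ be a limit point of $e^\eta$ as $\eta\to0$. Then $|e|=\E_\pi[D]$ and \eqref{eq:bill} holds.

\medskip\noindent\textbf{Step 2: Little information is discarded.} For each $b\in\supp(\pi)$, pick a subgradient $\xi_b$ of $H$ at $b$. The random variable
\[
B:=H(q_N)-D(m)-\xi_m\cdot(q_N-m)
\]
is nonnegative, and $\E[B]\le\eta$ by \eqref{eq:tight}. By strict convexity, $H(q)-D(b)-\xi_b\cdot(q-b)$ has a positive minimum on each small sphere around $b$ in $\Delta^\circ$. It also increases along rays from $b$. Since $\supp(\pi)$ is finite and $\Delta$ is bounded, it follows that $\E\|q_N-m\|\to0$ as $\eta\to0$.

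\medskip\noindent\textbf{Step 3: Little is spent away from the target.} Fix $z\in\R^\Theta$ with $z\cdot b\le-1$ for all $b\in\supp(\pi)$. Let $S$ be the first $j$ with $z\cdot q_j>0$, with $S=\infty$ if there is none. Optional stopping gives $\E[z\cdot q_N;\,S\le N]\ge0$. Hence
\[
\Pr(S\le N)\le\E[z\cdot(q_N-m);\,S\le N]\le\|z\|\,\E\|q_N-m\|\to0.
\]
By \eqref{eq:super}, optional stopping, $H\ge0$ and $B\ge0$,
\[
\E\sum_{j\le S\wedge N}c_j\ \ge\ \E[H(q_{S\wedge N})]\ \ge\ \E\big[D(m)+\xi_m\cdot(q_N-m);\,S=\infty\big]\ \to\ \E_\pi[D].
\]
So, by \eqref{eq:tight}, the expected payment in rounds $j>S$ tends to zero. In rounds $j\le S$ we have $z\cdot q_{j-1}\le0$. Therefore $z\cdot e\le0$.

By rescaling, this holds whenever $z\cdot b<0$ on $\supp(\pi)$. Replacing $z$ by $z-\alpha\one$ and letting $\alpha\downarrow0$, it holds whenever $z\cdot b\le0$ on $\supp(\pi)$. Farkas' lemma now places $e$ in the cone.
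\end{proof}

The last lemma turns these restrictions into a differential equation.

\begin{lem}\label{lem:ode}
$H$ is continuously differentiable on $\R^\Theta_{++}$. There are $k\in\R$ and $\mu:\Delta^\circ\to\R$ with $0\le\mu\le D$ such that, for all $q\in\Delta^\circ$,
\begin{equation}\label{eq:ode}
q\nabla H(q)=k(q-p)+R(q),\qquad\text{where }R(q):=D(q)\,p+\mu(q)(q-p).
\end{equation}
Moreover, if $y\in\R^\Theta_{++}$ and $J$ is a potential for $c$ that is differentiable at $yp$, then
\begin{equation}\label{eq:twopoint}
J(yq)-\nabla J(yp)\cdot(yq)\le y\cdot R(q).
\end{equation}
\end{lem}
\begin{proof}
\textbf{Step 1: Differentiability.} Fix $\pi\in\Ex_p$ and let $e$ be as in Lemma~\ref{lem:bill}. The convex function $\psi(y):=\E_\pi[H(yq)]$ satisfies $\psi(\one)=\one\cdot e$. By \eqref{eq:bill} and $\nabla H(p)=0$, it also satisfies $\psi(y)\le y\cdot e+o(\|y-\one\|)$. So $e$ is its only subgradient at $\one$. But $\sum_b\pi(b)\,b\,\xi_b$ is a subgradient for every choice of $\xi_b\in\partial H(b)$. Hence $\partial H(b)$ is a singleton for each $b\in\supp(\pi)$.

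Every $q\in\Delta^\circ$ belongs to the support of some member of $\Ex_p$, namely
\begin{equation}\label{eq:jump}
\pi_\alpha:=\alpha\delta_q+(1-\alpha)\delta_{q_\alpha},\qquad q_\alpha:=\frac{p-\alpha q}{1-\alpha},\qquad\alpha>0\text{ small}.
\end{equation}
So the convex function $H$ is differentiable on $\R^\Theta_{++}$, and therefore $\mathbf C^1$ there. Put $V(x):=x\nabla H(x)$. We have shown that the bill of $\pi$ is $\E_\pi[V]$. By Euler's identity, $\one\cdot V=H$.

\medskip\noindent\textbf{Step 2: Removing a linear term.} Bills are nonnegative, so $\E_\pi[V_\theta]\ge0=V_\theta(p)$ for all $\pi\in\Ex_p$. Thus the convex hull of $V_\theta$ on $\Delta^\circ$ equals $0$ at $p$. A convex function that is finite at a relatively interior point of its domain has a subgradient there. Hence there is a matrix $L$ with $Lp=0$ such that $R(q):=V(q)-Lq\ge0$ on $\Delta^\circ$. Summing coordinates gives $D(q)\ge\one\cdot Lq$. Since $D$ has derivative zero at $p$, this forces $\one\cdot Lq\equiv0$. Therefore $|R(q)|=D(q)$.

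Fix $q\ne p$. The bill of $\pi_\alpha$ is $e_\alpha=\alpha R(q)+(1-\alpha)R(q_\alpha)$. Since $|R(q_\alpha)|=D(q_\alpha)=o(\alpha)$, we have $e_\alpha/\alpha\to R(q)$. By Lemma~\ref{lem:bill}, $e_\alpha/|e_\alpha|$ lies on the segment from $q_\alpha$ to $q$. So $R(q)/D(q)$ lies on the segment from $p$ to $q$. This is the form of $R$ stated in \eqref{eq:ode}, with $\mu(p):=0$.

For $\pi_\alpha$, inequality \eqref{eq:bill} reads
$\alpha J(yq)+J(yp-\alpha yq)-J(yp)\le y\cdot e_\alpha$.
Dividing by $\alpha$ and letting $\alpha\downarrow0$ gives \eqref{eq:twopoint}.

\medskip\noindent\textbf{Step 3: Identifying the linear term.} By Step 2, $V(q)=O(\|q-p\|)$ near $p$. Hence $D(q)=O(\|q-p\|^2)$. Since $0\le\mu\le D$, homogeneity then gives
\[
V(x)=Lx+H(x)\,p+O(\|x-p\|^3)\qquad\text{as }x\to p\text{ in }\R^\Theta.
\]
Let $\kappa:=L\,\diag(p)$, so that $\kappa\one=0$. For $l\in\R^\Theta$, let $F(l):=e^{-p\cdot l}H(pe^l)$. Then
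\[
\nabla F(l)=e^{-p\cdot l}\kappa e^l+O(\|l\|^3)=X_1(l)+X_2(l)+O(\|l\|^3),
\]
where $X_1(l):=\kappa l$ and $X_2(l):=\tfrac12\kappa\,l^2-(p\cdot l)\,\kappa l$. Integrate $\nabla F$ around any smooth closed curve, scaled by $\rho$. The result is
$0=\rho^2\oint X_1+\rho^3\oint X_2+O(\rho^4)$.
So both integrals vanish, and $X_1$ and $X_2$ have symmetric Jacobians.

For $X_1$, this says that $\kappa$ is symmetric. For $X_2$, we have
\[
\partial_jX_{2,i}(l)=\kappa_{ij}l_j-p_j(\kappa l)_i-(p\cdot l)\kappa_{ij}.
\]
Compare the coefficients of $l_\theta$ in $\partial_jX_{2,i}$ and $\partial_iX_{2,j}$, for distinct $i,j,\theta$. This gives $p_j\kappa_{i\theta}=p_i\kappa_{j\theta}$. Thus $\kappa_{ij}/(p_ip_j)$ is the same for any two pairs of distinct states that overlap, and hence for all such pairs. (If $n=2$ there is only one pair.) Call the common value $-k$. Since $\kappa\one=0$, we obtain $\kappa=k(\diag(p)-pp^\top)$. That is, $Lq=k(q-p)$ on $\Delta$.
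\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:form}]
Let $\lambda:=D-\mu\in[0,D]$. Dividing \eqref{eq:ode} by $q$ gives
\[
\nabla H(q)=(k+\mu(q))\one-(k-\lambda(q))\,p/q.
\]
The gradient of $T$ is $-p/q$. So, in directions tangent to the simplex,
\begin{equation}\label{eq:parallel}
\mathrm dD=(k-\lambda)\,\mathrm dT.
\end{equation}
Along any ray from $p$, the function $T$ increases from $0$ to $\infty$, with positive derivative away from $p$. On that ray we can therefore write $D=f\circ T$, where $f$ is continuous, $f(0)=0$, and $f$ is $\mathbf C^1$ on $(0,\infty)$. By \eqref{eq:parallel}, $f'=k-\lambda\in[k-f,k]$. In particular $f'(t)\to k$ as $t\downarrow0$, so $f\in\mathbf C^1[0,\infty)$.

Integrating $f'\le k$ gives $f(t)\le kt$, so $k>0$. Integrating $(e^tf)'\ge ke^t$ gives $f(t)\ge k(1-e^{-t})$. This proves $kG\le D\le kT$, and settles the case $n=2$.

If $n\ge3$, each level set $\{T=t\}$ with $t>0$ is the smooth boundary of a compact convex set of dimension $n-1\ge2$. It is therefore connected, and $D$ is constant on it by \eqref{eq:parallel}. So $f$ does not depend on the ray.
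\end{proof}

For later use, we record two identities. With $f$ and $f'$ evaluated at $T(q)$,
\begin{equation}\label{eq:profile}
\mu=f+f'-k,\qquad q\nabla H(q)=(f+f')\,q-f'\,p.
\end{equation}
Also, expanding the logarithms in $T$ shows that, for every $z\in\R^\Theta$,
\begin{equation}\label{eq:local}
H\big(p(\one+hz)\big)=\tfrac12kh^2\,\Var_p(z)+o(h^2)\qquad\text{as }h\to0.
\end{equation}

\subsection{Proofs of Corollary~\ref{cor:standard} and Proposition~\ref{prop:one}}\label{app:cors}

\begin{proof}[Proof of Corollary~\ref{cor:standard}]
(i) Suppose $D(q)=\beta\,\KL(q\|p)$ is SPI at $p$, with $\beta>0$. The ratio $\KL(q\|p)/\KL(p\|q)$ tends to $1$ at $p$, so the scale is $\beta$. Theorem~\ref{thm:form} then gives $\KL(q\|p)\ge G(q)$. Let $\theta$ be a least likely state, and let $q$ tend to $p$ conditioned on $\Theta\setminus\{\theta\}$. The left side tends to $-\log(1-p_\theta)\le\log2$. The right side tends to $1$, a contradiction.

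(ii) With $a:=q/p$, the divergence is $D=\sum_iD_i$, where
\[
D_i(q):=\sum_{j\ne i}\beta_{ij}\big(a_i\log(a_i/a_j)-a_i+a_j\big).
\]
This expression is homogeneous of degree one, and differentiation shows that $q_i\partial_iH-D_i$ is linear. Suppose $D$ is SPI at $p$. By \eqref{eq:ode}, $R_i-D_i$ is affine. Both terms are $O(\|q-p\|^2)$, so $D_i=R_i=p_iD+O(\|q-p\|^3)$. Comparing second-order terms with \eqref{eq:local} gives
\[
\sum_{j\ne i}\beta_{ij}(z_i-z_j)^2=k\,p_i\,\Var_p(z)
\]
when $p\cdot z=0$. Both sides are unchanged by adding a constant to $z$, so this holds for all $z$. Take distinct $j,j'\ne i$. The right side has a nonzero $z_jz_{j'}$ term and the left side has none, a contradiction.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:one}]
Let $c$ generate $D$ at $p$. Let $\tilde H$ and $\tilde k$ be the extension and the scale of $\tilde D$. Suppose that $c$ also generates $\tilde D$, or that $D-\tilde D$ is affine. Then $\tilde H$ is a potential for $c$. In the first case this is Lemma~\ref{lem:potential} at $\tilde p$. In the second case, $\tilde H-H$ is linear, and linear terms cancel in \eqref{eq:potential}.

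Apply \eqref{eq:twopoint} with $J=\tilde H$, $y=\tilde p/p$ and $q=p(\one+hz)$, where $p\cdot z=0$. Since $\nabla\tilde H(\tilde p)=0$ and $y\cdot p=1$, we get $\tilde H(\tilde p(\one+hz))\le D(q)(1+O(h))$. By \eqref{eq:local}, $\tilde k\Var_{\tilde p}\le k\Var_p$. Exchanging the roles of the two priors gives equality. Hence $\tilde k\tilde p_i\tilde p_j=kp_ip_j$ for all $i\ne j$. When $n\ge3$, this implies $\tilde p_i/\tilde p_j=p_i/p_j$ for all $i,j$. So $\tilde p=p$, a contradiction.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:bound}}\label{app:bound}

\begin{proof}
The lower bound is in Theorem~\ref{thm:form}. View $\mu=f+f'-k$ and $\lambda=k-f'$ as functions of $t$. We will show that
\begin{equation}\label{eq:mubound}
\mu(t)\le3k\varepsilon\big(t+\log(1/\varepsilon)\big).
\end{equation}
The upper bound follows by integrating $(e^tf)'=e^t(k+\mu)$, since the right side of \eqref{eq:mubound} increases in $t$. The last claim of the theorem holds because $\varepsilon\le1/n\le1/3$ and $\varepsilon\log(1/\varepsilon)$ increases on $(0,1/3]$.

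\medskip\noindent\textbf{Step 1: A second-order inequality.} Fix $r\in\Delta^\circ\setminus\{p\}$. Let $s:=T(r)$ and $\chi:=\sum_\theta(r_\theta-p_\theta)^2/p_\theta$. We apply \eqref{eq:twopoint} with $J=H$, $y=r/p$ and $q=p+h(r-p)$, for small $h$ of either sign. We have
\[
M:=|yq|=1+h\chi,\qquad T(q)=\tfrac12h^2\chi+O(h^3),\qquad T(yq/M)=s+d,
\]
where $d:=T(q)+\log M=h\chi+O(h^2)$. Thus $H(yq)=Mf(s+d)$. By \eqref{eq:profile},
\[
\nabla H(r)\cdot(yq)=M\big(f(s)+f'(s)\big)-f'(s).
\]
Also $y\cdot R(q)=D(q)+h\chi\,\mu(T(q))=\frac12kh^2\chi+o(h^2)$. So \eqref{eq:twopoint} becomes
\[
M\big[f(s+d)-f(s)-f'(s)d\big]+f'(s)\,(Md-M+1)\le\tfrac12kh^2\chi+o(h^2).
\]
Now $Md-M+1=\frac12h^2(\chi+\chi^2)+o(h^2)$, and $h\mapsto d$ is locally invertible at $0$. Dividing by $d^2/2$ gives
\begin{equation}\label{eq:second}
\limsup_{d\to0}\frac{f(s+d)-f(s)-f'(s)d}{d^2/2}\ \le\ \frac{\lambda(s)}{\chi}-f'(s).
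\end{equation}

\noindent\textbf{Step 2: Testing for the least likely state.} Let $p_\theta=\varepsilon$. For $l>0$, put
\[
Z:=1-\varepsilon+\varepsilon e^l,\qquad u:=1-1/Z,\qquad r:=(1-u)p+u\delta_\theta.
\]
Direct computation gives
\[
s=\log Z-\varepsilon l,\qquad\frac{\mathrm ds}{\mathrm dl}=(1-\varepsilon)u,\qquad\chi=\frac{(1-\varepsilon)u^2}{\varepsilon}.
\]
As $l$ varies, $s$ ranges over $(0,\infty)$, and the right side of \eqref{eq:second} is a continuous function of $s$. Subtract a second antiderivative of this function from $f$. By \eqref{eq:second}, the difference has a nonpositive upper symmetric second derivative everywhere. A continuous function with this property is concave, by Schwarz's classical lemma. Its derivative is therefore nonincreasing, which says that $\mu(t)-\mu(t_0)\le\int_{t_0}^t(\lambda/\chi)\dd s$ for $0<t_0<t$. Since $\mu(0)=0$,
\[
\mu(t)\le\int_0^t\frac{\lambda}{\chi}\dd s=\varepsilon\int_0^{l(t)}\frac{\lambda}{u}\dd l,
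\]
where $l(t)$ is the value of $l$ at which $s=t$.

Because $D$ increases along rays from $p$, we have $f'\ge0$ and so $\lambda\le k$. Also $\lambda\le f\le ks$. Since $e^{-s}\ge1/Z$,
\[
\lambda\le k\min\{1,s\}\le2k(1-e^{-s})\le2ku.
\]
Hence $\mu(t)\le2k\varepsilon\,l(t)$. Finally, $Z\ge\varepsilon e^l$ gives $t\ge\log\varepsilon+(1-\varepsilon)l(t)$. As $\varepsilon\le1/3$, we obtain $l(t)\le\frac32(t+\log(1/\varepsilon))$. This proves \eqref{eq:mubound}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:geo}}\label{app:geo}

\begin{proof}
For any refinement, $\KL(\hat p\|\hat q)=\KL(p\|q)$. So the geometric divergence at $\hat p$ extends $G$. Example~\ref{eg:geo}, with all prices multiplied by $k$, then shows that $kG$ is self-generating and scalable.

\medskip\noindent\textbf{Scalable $\Rightarrow$ geometric.} Let $\hat D$ be a tractable SPI extension of $D$ on a refinement with $N\ge3$ states. Its scale is $k=\lim_{q\to p}D(q)/T(q)$, which does not depend on the refinement. Applying Theorem~\ref{thm:bound} to $\hat D$ at $\hat q$ gives
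\[
kG(q)\le D(q)\le kG(q)\big[1+3(T(q)+\log N)/N\big].
\]
Letting $N\to\infty$ gives $D=kG$.

\medskip\noindent\textbf{Self-generating $\Rightarrow$ geometric.} Let $c$ be as in the definition, and fix $\pi\in\Ex_p$. Apply Lemma~\ref{lem:potential} with $x=yp$, and take the infimum over experiments that induce $\pi$ at $p$. This gives
\[
\E_\pi[H(yq)]-H(yp)\le(y\cdot p)\,\E_\pi[D]\qquad\text{for all }y\in\R^\Theta_{++},
\]
with equality at $y=\one$. The gradients at $\one$ therefore agree, so $\E_\pi[q\nabla H(q)]=\E_\pi[D]\,p$. By \eqref{eq:ode}, $\E_\pi[\mu(q)(q-p)]=0$. For the target \eqref{eq:jump} with $q\ne p$, this says that $\mu(q)=\mu(q_\alpha)$. Since $\mu(q_\alpha)\le D(q_\alpha)\to0$, we get $\mu\equiv0$. By \eqref{eq:profile}, the profile on every ray solves $f'=k-f$ with $f(0)=0$. Thus $f(t)=k(1-e^{-t})$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:others}}\label{app:others}

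\begin{proof}
Let $D=f\circ T$. It extends continuously to $\Delta$, with value $1$ on the boundary. With $T(x):=\log(|x|/g(x))$ and $\psi:=\phi\circ T$, its homogeneous extension is
\[
H(x)=|x|-g(x)+\delta\,g(x)\psi(x).
\]
Direct differentiation gives \eqref{eq:ode} with $k=1$ and $\mu=\delta e^{-T}\phi'(T)$. Below, $A$ denotes a large constant that depends only on $p$ and $\phi$.

\medskip\noindent\textbf{Step 1: Curvature.} Let $Q_x(z):=\sum_{i,j}x_ix_jz_iz_j\,\partial_{ij}H(x)$. In the coordinates $l=\log x$, the operator $x_ix_j\partial_{ij}$ is $\partial_{l_i}\partial_{l_j}-1_{\{i=j\}}\partial_{l_i}$, and $\partial_{l_i}g=p_ig$. Hence
\[
Q_x(z)=g(x)\big[\Var_p(z)+\delta B_x(z)\big].
\]
Here $B_x$ is a quadratic form whose coefficients are fixed linear combinations of $\psi$ and its first two $l$-derivatives.

Since $\partial_{l_i}T=x_i/|x|-p_i$, the $l$-derivatives of $T$ of every positive order are bounded. So $\psi$ has bounded $l$-derivatives up to order four. By homogeneity, $\one$ lies in the kernel of $B_x$ for every $x$, and hence in the kernels of its derivatives. It follows that $B_x(z)$ and its first two $l$-derivatives are bounded in absolute value by $A\Var_p(z)$.

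Take $\delta\le1/(2A)$. Then $D-G/2$ and $3G/2-D$ are convex, and vanish to first order at $p$. So $D$ is tractable and $G/2\le D\le3G/2$.

For $b\in\Delta\setminus\{p\}$, write $\bar b:=(p+b)/2$. The ratio $(G(b)-2G(\bar b))/G(b)$ is continuous and positive, and tends to $1/2$ as $b\to p$. It is therefore at least $3\gamma$, for some $\gamma>0$ that depends only on $p$. Convexity of $D-G/2$ gives
\begin{equation}\label{eq:gap}
D(b)-2D(\bar b)\ge\tfrac32\gamma\,G(b)\ge\gamma D(b).
\end{equation}
Also $\phi'(t)\le At$ and $te^{-t}\le1-e^{-t}$, so $\mu\le\delta AG\le2\delta AD$. For small $\delta$ we thus have
\begin{equation}\label{eq:musmall}
0<\mu(b)<\gamma D(b)/2\qquad\text{for all }b\in\Delta^\circ\setminus\{p\}.
\end{equation}

\noindent\textbf{Step 2: The priors at which an experiment is most informative.} Let $\sigma$ be an informative experiment with finitely many signals and strictly positive likelihood vectors $\sigma(s)$. Define
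\[
I_\sigma(x):=\sum_sH(x\sigma(s))-H(x).
\]
Put $m_s:=p\cdot\sigma(s)$, $a_s:=\sigma(s)/m_s$ and $a_{s,u}:=\one+u(a_s-\one)$. Since $\sum_sm_s=1$ and $\sum_sm_sa_s=\one$, Taylor's formula gives
\[
I_\sigma(x)=\sum_sm_s\int_0^1(1-u)\,Q_{xa_{s,u}}\Big(\frac{a_s-\one}{a_{s,u}}\Big)\dd u.
\]
Now $g(xa)=g(x)g(pa)$. Using \eqref{eq:mult} for the terms without $\delta$, we get
\[
I_\sigma(x)=g(x)\,\Gamma_p(\sigma)\,\big(1+\delta j_\sigma(x)\big),
\]
where $j_\sigma(x)$ is an average of ratios $B_{xa}(z)/\Var_p(z)$ with weights that do not depend on $x$. So $j_\sigma$ and its first two $l$-derivatives are bounded by $A$, uniformly in $\sigma$.

On $\Delta^\circ$, we have $\log I_\sigma=\log\Gamma_p(\sigma)-T+\log(1+\delta j_\sigma)$. Let $U:=\{q\in\Delta:q\ge p/2\}$. The function $T$ is strongly convex on $U$ and bounded away from zero outside $U$. The term $\log(1+\delta j_\sigma)$ is $O(\delta)$ on $\Delta^\circ$ and $O(\delta)$ in $\mathbf C^2(U)$, uniformly in $\sigma$. So for small $\delta$, every $\log I_\sigma$ is concave on $U$, and is smaller outside $U$ than at $p$. We conclude that
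\begin{equation}\label{eq:critical}
\text{if }q\in U\text{ and }\nabla I_\sigma(q)\text{ is a multiple of }\one,\text{ then }q\text{ maximizes }I_\sigma\text{ on }\Delta.
\end{equation}

\noindent\textbf{Step 3: The price list and the ladder.} Set $c(\sigma):=\max_{r\in\Delta}I_\sigma(r)$ for the experiments in Step 2. Give all other informative experiments an infinite price. Then $C_c\ge C^D_{\rm ups}$, so $K:=\Phi(C_c)\ge C^D_{\rm ups}$ by (F1) and (F3). For the experiments in Step 2 we also have $c(\sigma)\le\frac32\Gamma_p(\sigma)\le3I_\sigma(p)$. Hence
\[
X:=\sup\Big\{\frac{K(\pi)}{\E_\pi[D]}-1\ :\ \pi\in\Ex_p\text{ nontrivial}\Big\}\in[0,2].
\]
It remains to show that $X=0$.

Fix $b\in\Delta^\circ\setminus\{p\}$. For $\rho\in(0,1/2]$, let $q:=p+\rho(b-p)\in U$. Let $\tau$ be the binary experiment with likelihood vectors $\rho b/q$ and $(1-\rho)p/q$. At the prior $q$, it leads to $b$ with probability $\rho$ and to $p$ otherwise. By \eqref{eq:ode},
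\[
q\nabla I_\tau(q)=\rho\,b\nabla H(b)-q\nabla H(q)=\big[\rho D(b)-D(q)\big]\,p+\big[\mu(b)-\mu(q)\big]\,\rho(b-p).
\]
This vector is a multiple of $q$ if
\[
\mu(b)-\mu(q)=\rho D(b)-D(q).
\]
As $\rho\downarrow0$, the left side tends to $\mu(b)>0$ and the right side tends to $0$. At $\rho=1/2$, the left side is smaller than the right, by \eqref{eq:gap} and \eqref{eq:musmall}. So there is a solution $\rho_b\in(0,1/2)$. Write $q_b$ and $\tau_b$ for the corresponding belief and experiment. By \eqref{eq:critical},
\[
c(\tau_b)=I_{\tau_b}(q_b)=\rho_bD(b)-D(q_b).
\]

\noindent\textbf{Step 4: Conclusion.} Take a nontrivial $\pi\in\Ex_p$. Let $b$ range over $\supp(\pi)\setminus\{p\}$, and set $\alpha:=\min_b\rho_b$. Let $\pi'\in\Ex_p$ place mass $\alpha\pi(b)/\rho_b$ on $q_b$ for each $b$, and the remaining mass on $p$. Acquiring $\pi'$, and then running $\tau_b$ on the mass assigned to $b$, produces $\alpha\pi+(1-\alpha)\delta_p$. The expected price of the second step is $\alpha\E_\pi[D]-\E_{\pi'}[D]$. By (F2) and Subadditivity,
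\[
\alpha\big(K(\pi)-\E_\pi[D]\big)\le K(\pi')-\E_{\pi'}[D]\le X\,\E_{\pi'}[D].
\]
Convexity and \eqref{eq:gap} give $D(q_b)/\rho_b\le2D(\bar b)\le(1-\gamma)D(b)$. Hence $\E_{\pi'}[D]\le\alpha(1-\gamma)\E_\pi[D]$. Taking the supremum over $\pi$ yields $X\le(1-\gamma)X$, so $X=0$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:choice}}\label{app:choice}

\begin{proof}
The objective is concave in the vectors $\sigma(a)\in\R^\Theta_+$. The constraint $\sum_a\sigma(a)=\one$ is affine and has a strictly positive solution. By the Kuhn--Tucker theorem \citep[Theorems~28.2 and~28.3]{rock}, a feasible $\sigma$ is optimal if and only if, for some $v\in\R^\Theta$, each $\sigma(a)$ maximizes
\[
k\prod_\theta s_\theta^{p_\theta}-\sum_\theta p_\theta d_\theta s_\theta\quad\text{over }s\in\R^\Theta_+,\qquad\text{where }d_\theta:=v_\theta-u(a,\theta).
\]
This function is homogeneous of degree one, so it has a maximum if and only if it is nowhere positive. That requires $d_\theta>0$ for every $\theta$. Given this, the weighted inequality of arithmetic and geometric means shows that it is nowhere positive if and only if $\prod_\theta d_\theta^{p_\theta}\ge k$. In that case $s=0$ is a maximizer. A nonzero $s$ is a maximizer if and only if $\prod_\theta d_\theta^{p_\theta}=k$ and $d_\theta s_\theta$ is constant in $\theta$. Taking $w_a$ to be this constant, or zero if $\sigma(a)=0$, gives the result.
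\end{proof}

\end{document}
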